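# Double Spatial Regression with Likelihood-Tuned Kriging: When One Smooth Trend Is Enough

Claude

*Autonomous unpublished manuscript*

**Summary.** Double spatial regression (DSR) adjusts for spatial confounding by Kriging the treatment and the response, with Matérn parameters estimated by restricted maximum likelihood (REML). Its existing justification assumes that the product of the two Kriging errors is small. We show that, without cross-fitting, REML makes this assumption unnecessary. We assume evenly spread sites in a $d$-dimensional cube, independent homoskedastic sub-Gaussian response errors, and compact search intervals for the nugget, range and smoothness. If the confounder has more than $d/2$ derivatives, DSR intervals are asymptotically valid with no model for the treatment, under conditions on observed matrices alone. If the treatment is a trend plus i.i.d. sub-Gaussian noise and both trends have positive Hölder smoothness, DSR is uniformly root-$n$ normal and efficient exactly when at least one trend has more than $d/2$ derivatives. With the same smoother, the spatial mixed model, Spatial+ and geoadditive structural equation modeling all lose the uniform root-$n$ rate when the treatment trend has fewer than $d/2$ derivatives, however smooth the confounder. We also prove that REML Kriging attains the minimax rate over a range of Hölder classes, which justifies cross-fitted DSR under the usual product condition.

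**Key words:** Double robustness; Gaussian process; Restricted maximum likelihood; Spatial confounding.

## 1. Introduction

An unmeasured variable that varies over space can bias the estimated effect of an exposure, even when the regression includes a spatial random effect (Reich et al., 2006; Paciorek, 2010). Several remedies first remove a fitted surface from the exposure. These include geoadditive structural equation modeling (gSEM; Thaden and Kneib, 2018), Spatial+ (Dupont et al., 2022), and double spatial regression (DSR; Wiecha, Hoppin and Reich, 2025). Consistency of spatial estimators has been studied by Gilbert et al. (2024), Datta and Stein (2025) and Huang (2026). Our subject is whether the reported confidence intervals are valid.

DSR estimates each trend by Matérn Kriging, with covariance parameters fitted by restricted maximum likelihood (REML). Wiecha et al. prove asymptotic normality for a different estimator, which uses a squared exponential kernel tuned on a validation sample and which performed poorly in their simulations. They leave the convergence rate of REML Kriging, and with it the validity of DSR, as an open problem. Their proposed route is double machine learning (Chernozhukov et al., 2018). If the confounder has smoothness $\alpha$ and the treatment trend has smoothness $\gamma$, that route requires $\alpha\gamma>d^2/4$ even with rate-optimal fits.

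We solve this problem for the exact restricted likelihood, under the regularity conditions of Section 2.3. We then show that DSR without cross-fitting does more than double machine learning predicts. Its exact condition is
$$\max(\alpha,\gamma)>d/2,$$
and the analyst need not know which trend is the smooth one. When it is the confounder, the treatment needs no probability model at all. The mixed model, gSEM and Spatial+, fitted with the same smoother, do not share this property. The results rest on a deterministic inequality (Lemma 1): at a likelihood maximum, Kriging residuals are nearly orthogonal to every smooth function, whatever the data.

Rice (1986) found that smoothing tuned for prediction can bias the slope of a partially linear model. Chen and Shiau (1994) obtained efficient two-stage spline estimators with data-driven tuning when both trends are smooth, and Wood (2017) suggested that REML may reduce the bias. Deliberate undersmoothing or differencing reaches the weaker condition $\alpha+\gamma>d/2$ (Donald and Newey, 1994; Wang et al., 2011), so our threshold describes DSR and is not a limit for all estimators. Inference that needs only one accurate fit has been obtained by adding correction steps (Benkeser et al., 2017; van der Laan et al., 2024) or by optimizing weights for balance (Athey et al., 2018; Armstrong et al., 2020). Here balance comes from the default fit. Lemma 1 is related to the plug-in property of Bickel and Ritov (2003), versions of which hold for nonparametric maximum likelihood (Nickl, 2007) and for empirical Bayes in white noise (Ray, 2017).

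Rates under marginal likelihood tuning are known for series priors (Szabó et al., 2013; Knapik et al., 2016; Rousseau and Szabó, 2017), and our rate argument follows the same oracle strategy. For Matérn kernels, Karvonen et al. (2020) treat the scale estimate with noiseless data. Teckentrup (2020) and Wynne et al. (2021) give bounds for generic sequences of parameter estimates.

## 2. Double Spatial Regression

### 2.1 Model and notation

Let $S_1,\dots,S_n\in\mathcal S=[0,1]^d$ be fixed sites, $Y\in\mathbb R^n$ the response, and $A\in\mathbb R^{n\times\ell}$ the treatments, with rows $A_i^T$ and columns $A_{\cdot j}$. The model of Wiecha et al. is
$$Y_i=A_i^T\beta_0+g_0(S_i)+U_i,\tag{1}$$
$$A_{ij}=m_{0j}(S_i)+V_{ij}.\tag{2}$$
As in their theory, covariates are counted among the treatments. We always assume (1), and we assume (2) only where stated.

Write $f(S)$ for the vector of values of $f$ at the sites, and $\|\cdot\|$ for the Euclidean or operator norm. Let $\mathcal H^\alpha(L)$ be the functions on $\mathbb R^d$, supported in $[-1,2]^d$, whose Hölder norm of order $\alpha$ is at most $L$. Every Hölder function on $\mathcal S$ extends to one of this form.

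### 2.2 Estimators

Let $\rho_\vartheta$ be the Matérn correlation function with range $\phi$ and smoothness $\nu$. Let $C_\vartheta$ be its matrix at the sites and $\|\cdot\|_\vartheta$ its reproducing kernel norm. The working covariance is $\Sigma_\vartheta=\sigma^2I+\omega^2C_\vartheta$, where
$$\vartheta=(\omega^2,\sigma^2,\phi,\nu)\in\Theta=[0,\infty)\times[\sigma_-^2,\sigma_+^2]\times[\phi_-,\phi_+]\times[\nu_-,\nu_+].$$
The last three intervals are fixed and lie in $(0,\infty)$, with $\sigma_-<\sigma_+$. The range and smoothness intervals may be single points. Put $t=\omega^2/\sigma^2$, $\tau=\nu+d/2$ and $\tau_\pm=\nu_\pm+d/2$.

For a full-rank matrix $X$ with $p\le\ell+1$ columns, let the columns of $Q$ be an orthonormal basis of the orthogonal complement of its column space. Define
$$P_\vartheta=Q(Q^T\Sigma_\vartheta Q)^{-1}Q^T,\qquad R_\vartheta=\sigma^2P_\vartheta,$$
so that $0\preceq R_\vartheta\preceq I$. The *REML fit of $y$ on $X$* takes any minimizer $\hat\vartheta$ over $\Theta$ of
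$$y^TP_\vartheta y+\log\det(Q^T\Sigma_\vartheta Q).\tag{3}$$
Its residual is $r=R_{\hat\vartheta}y$, and its Kriged surface is $\hat f(s)=\hat t\sum_i\rho_{\hat\vartheta}(s-S_i)r_i$. Thus $y=X\tilde b+\hat f(S)+r$, where $\tilde b$ is the generalized least squares estimate.

**Algorithm 1** (DSR without cross-fitting; Wiecha et al., 2025).

1. Fit each $A_{\cdot j}$ on the intercept, and collect the residuals in $\hat V\in\mathbb R^{n\times\ell}$.
2. Fit $Y$ on $(1,A)$, obtaining coefficients $(\tilde\mu,\tilde\beta)$ and surface $\hat g$.
3. Set $\hat\beta=(\hat V^TA)^{-1}\hat V^T\{Y-\tilde\mu1-\hat g(S)\}$ and $\hat U=Y-A\hat\beta-\tilde\mu1-\hat g(S)$.
4. Set $\widehat{\mathrm{Var}}=(\hat V^TA)^{-1}\big(\sum_i\hat U_i^2\hat V_i\hat V_i^T\big)(A^T\hat V)^{-1}$.

We compare DSR with three estimators built from the same smoother. The linear mixed model (LMM) estimator is $\tilde\beta$. The gSEM estimator regresses the residual from the fit of $Y$ on the intercept onto $\hat V$. The Spatial+ estimator is the coefficient of $\hat V$ in the fit of $Y$ on $(1,\hat V)$.

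### 2.3 Regularity conditions

Let $M$ be a constant.

- **A1 (sites).** There is $\eta=2^{-J}$ with $\eta^d\le(\log n)^2/n$ such that every dyadic subcube of $\mathcal S$ of side $\eta$ contains between $n\eta^d/M$ and $Mn\eta^d$ sites.
- **A2 (response errors).** Given $A$, the $U_i$ are independent, with mean zero, common variance $\sigma_U^2\in[\sigma_-^2,\sigma_+^2]$, and sub-Gaussian norm at most $M$.
- **A3 (observed treatments).** $\|\hat V\|^2\le Mn$, and the smallest singular values of $\hat V^T\hat V$ and $\hat V^TA$ are at least $n/M$. Also $\max_{i,j}(|A_{ij}|+|\hat V_{ij}|)=o(\sqrt n)$ and $\|A\|=o(n^{2\alpha/(2\alpha+d)})$.
- **A4 (treatment model).** Equation (2) holds, and the pairs $(U_i,V_i)$ are i.i.d. from a fixed law. The vector $V_i$ is centered and sub-Gaussian. Its covariance $\Sigma_V$ is positive definite, with diagonal entries in $[\sigma_-^2,\sigma_+^2]$.

A1 holds for regular grids. It also holds, with probability tending to one, for i.i.d. sites whose density is bounded away from zero and infinity. A3 and A4 are alternatives. When $\alpha>d/2$, the last part of A3 holds for any standardized treatments.

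The sites, treatments and trends may change with $n$, so the limits below are uniform over the stated classes. We write $\lesssim$ for inequality up to a constant depending only on the fixed quantities in the assumptions. "With high probability" means with probability $1-O(1/n)$.

## 3. Theoretical Results

### 3.1 REML residuals are balanced

For a function $F$ with Fourier transform $\mathcal FF$, let $\|F\|_{s,h}^2=\int(1+h^2|\xi|^2)^s|\mathcal FF(\xi)|^2d\xi$. The case $h=1$ is the Sobolev norm $\|F\|_{H^s}$.

**Lemma 1.** *Let $r$ be the residual from a REML fit of an arbitrary vector $y$.*

*(a) For any sites, any $t>0$ and any $f\in H^{\hat\tau}$,*
$$\{r^Tf(S)\}^2\le\hat\sigma^2\log\det(I+tC_{\hat\vartheta})\,\big\{\|f(S)\|^2+\|f\|_{\hat\vartheta}^2/t\big\}.$$

*(b) Suppose A1 holds and $\|r\|\lesssim\sqrt n$, and fix $s>d/2$. For all $F\in H^s$ and $n^{-1/(2d)}\le h\le1$,*
$$|r^TF(S)|\lesssim\sqrt n\,h^{-d/2}\|F\|_{s,h}.$$

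The idea is that if $r$ were strongly correlated with a smooth function, increasing $\omega^2$ would increase the likelihood.

### 3.2 Inference without a treatment model

**Theorem 1.** *Let $A$ be nonrandom. Assume A1–A3, and let $g_0\in\mathcal H^\alpha(L)$ with $d/2<\alpha<\tau_+$. With high probability,*
$$\|\hat V^TA(\hat\beta-\beta_0)-\hat V^TU\|\lesssim(1+\|A\|/\sqrt n)\,n^{d/(2\alpha+d)}=o(\sqrt n).$$
*For every nonzero $w\in\mathbb R^\ell$,*
$$w^T(\hat\beta-\beta_0)\big/(w^T\widehat{\mathrm{Var}}\,w)^{1/2}\xrightarrow{D}N(0,1).$$

Since $\tau_+>d/2$, smoother confounders are covered by lowering $\alpha$. For standardized treatments, the remainder in $\hat\beta$ is $O_P(n^{-2\alpha/(2\alpha+d)})$. This is the *square* of the rate for estimating $g_0$, and the accuracy of the treatment fit does not enter.

The theorem applies conditionally to random treatments. The next result covers binary treatments with probabilities bounded away from 0 and 1, as well as spatially correlated treatment noise.

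**Proposition 1.** *Assume A1 and $\ell=1$. Let $A=m_0(S)+B\zeta$, where $m_0\in\mathcal H^\gamma(L)$ for some $\gamma>0$, and $B$ is a nonrandom $n\times n$ matrix with singular values in $[1/M,M]$. Let the $\zeta_i$ be independent, with mean zero, variance one and sub-Gaussian norm at most $M$. Then for every $\alpha>d/2$, A3 holds with probability tending to one, possibly with a larger constant.*

### 3.3 The exact smoothness condition

**Theorem 2.** *Assume A1, A2 and A4, and let $\alpha,\gamma>0$.*

*(a) If $\max(\alpha,\gamma)>d/2$, then for all sequences $g_0\in\mathcal H^\alpha(L)$ and $m_{0j}\in\mathcal H^\gamma(L)$,*
$$\sqrt n(\hat\beta-\beta_0)=\Sigma_V^{-1}V^TU/\sqrt n+o_P(1)\xrightarrow{D}N(0,\sigma_U^2\Sigma_V^{-1}),$$
*and $n\widehat{\mathrm{Var}}\to\sigma_U^2\Sigma_V^{-1}$ in probability.*

*(b) Let $\ell=1$, and let $U_i$ and $V_i$ be independent and normal with variances in $(\sigma_-^2,\sigma_+^2)$. If $\max(\alpha,\gamma)\le d/2$, there are $c>0$ and sequences $g_0\in\mathcal H^\alpha(L)$, $m_0\in\mathcal H^\gamma(L)$ such that, with probability tending to one,*
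$$\hat\beta-\beta_0-\frac{V^TU}{n\Sigma_V}\ \ge\ c\,n^{-(\alpha+\gamma)/\{2\min(\alpha,\gamma)+d\}}\ \ge\ c\,n^{-1/2}.$$

The variance in (a) is the semiparametric efficiency bound (Chamberlain, 1992). In the plane, one trend must be smoother than Lipschitz, and the other may have any positive smoothness.

**Theorem 3.** *Take the sites and errors of Theorem 2(b), with $0<\gamma<d/2$ and any $\alpha>0$. Each statement below holds for some $c>0$, with probability tending to one, along some sequence $g_0\in\mathcal H^\alpha(L)$, $m_0\in\mathcal H^\gamma(L)$.*

*(a) The error of the LMM estimator is at least $c\,n^{-(\alpha+\gamma)/(2\alpha+d)}$.*

*(b) With $g_0=0$ and a suitable fixed $\beta_0\ne0$, the errors of gSEM and Spatial+ are at least $c\,n^{-2\gamma/(2\gamma+d)}$.*

Both bounds are of larger order than $n^{-1/2}$. Hence when $\gamma<d/2<\alpha$, DSR is the only one of the four estimators that is uniformly root-$n$ consistent. This is the case of an exposure that varies at a finer scale than the confounder, which is usually regarded as favorable.

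### 3.4 Convergence of REML Kriging and cross-fitting

**Theorem 4.** *(a) Assume A1, and let $y=f_0(S)+\epsilon$ with errors as in A2. If $f_0\in\mathcal H^\alpha(L)$ with $0<\alpha<\tau_+$, then with high probability the fit of $y$ on the intercept satisfies*
$$\|\tilde\mu+\hat f-f_0\|_{L_2(\mathcal S)}\lesssim n^{-\alpha/(2\alpha+d)}.$$

*(b) Let the sites be i.i.d., independent of the errors, with density bounded away from zero and infinity. Assume A2 and A4. Let $g_0\in\mathcal H^\alpha(L)$ and $m_{0j}\in\mathcal H^\gamma(L)$, where $0<\alpha,\gamma<\tau_+$ and $\alpha\gamma>d^2/4$. Then the conclusions of Theorem 2(a) hold for DSR cross-fitted over a fixed number of random folds of equal size.*

The rate in (a) is minimax (Stone, 1982). It has no logarithmic factor and requires no knowledge of $\alpha$.

## 4. Discussion

Two features of DSR produce its double robustness. REML balances each residual against smooth functions. The estimator then pairs the treatment residual with an estimate of $g_0$ itself. In gSEM and Spatial+, the response surface must also absorb $\beta_0$ times the treatment trend, and Theorem 3(b) shows that this can cause bias even without confounding.

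Wiecha et al. found that every method was badly biased when both surfaces had exponential covariance in the plane. Such surfaces have smoothness just below $1/2$, which lies in the range of Theorem 2(b). Our lower bounds are worst-case statements, however, and do not describe a particular simulation.

Several questions remain. We have justified cross-fitting only under the product condition. It was helpful in several of their finite-sample experiments, and we do not know whether it preserves Theorem 1. Our proofs also do not cover heteroskedastic response errors or the Vecchia approximation to (3).

## Supplementary Materials

### S1. Preliminary results

Throughout, $n$ is large and $k>\tau_++1$ is a fixed integer. The Matérn spectral density satisfies
$$p_\vartheta(\xi)\propto(2\nu/\phi^2+|\xi|^2)^{-\tau}\asymp(1+|\xi|)^{-2\tau}$$
uniformly on $\Theta$. Hence $\|f\|_\vartheta\asymp\|f\|_{H^\tau}$.

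For $s>d/2$, with the sum taken over the cubes $\Box$ of A1,
$$\sup|F|\lesssim h^{-d/2}\|F\|_{s,h},\qquad \eta^d\sum_\Box\sup_\Box F^2\lesssim\|F\|_{s,\eta}^2,\qquad \|F(S)\|\lesssim\sqrt n\,\|F\|_{s,\eta}.\tag{S1}$$
The first bound is the Cauchy–Schwarz inequality. For the second, rescale to $\eta=1$ and choose one point in each cube. The reproducing kernel of $H^s$ is bounded and decays exponentially, so its Gram matrix at these points has bounded norm. The third bound follows from the second and A1.

The Littlewood–Paley blocks of $f\in\mathcal H^\alpha(L)$ are $O(2^{-j\alpha})$ in both $L_2$ and $L_\infty$ (Triebel, 1983). Summing them gives $f=f^-+f^+$, where $f^-$ has frequencies at most $1/h$, $\|f^-\|_{L_2}\lesssim1$, and
$$\sup|f^+|\lesssim h^\alpha,\qquad \|f^+\|_{s,h}\lesssim h^\alpha\ \ (s<\alpha),\qquad \|f^-\|_{H^q}\lesssim h^{\alpha-q}\ \ (q>\alpha).\tag{S2}$$

We also use the standard identity
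$$y^TR_\vartheta y=\min_{b,f}\big\{\|y-Xb-f(S)\|^2+\|f\|_\vartheta^2/t\big\}.\tag{S3}$$
The minimum is attained at the Kriging fit. When $t=0$, we require $f=0$ and set the penalty to zero.

**Lemma S1.** *Uniformly on $\Theta$:*

*(a) for any sites and $t\ge0$, $\log\det(I+tC_\vartheta)\lesssim(nt)^{d/(2\tau)}$;*

*(b) under A1 there is $c>0$ such that, for $0\le j\le J$, at least $c2^{jd}$ eigenvalues of $C_\vartheta$ exceed $cn2^{-2j\tau}$.*

*Proof.* (a) Write $C_\vartheta=\int e_\xi e_\xi^*p_\vartheta(\xi)d\xi$, where $e_\xi$ has entries $\exp(\mathrm i\xi^TS_i)$. Let $\Pi$ project onto the vectors that are polynomial of degree below $k$ on each cube of side $h$. Then $\operatorname{rank}\Pi\lesssim h^{-d}$, and Taylor's theorem gives
$$\|(I-\Pi)e_\xi\|^2\lesssim n\min(1,h|\xi|)^{2k}.$$
Integrating yields $\operatorname{tr}\{(I-\Pi)C_\vartheta\}\lesssim nh^{2\nu}$. The decreasingly ordered eigenvalues therefore satisfy $\sum_{i>q}\lambda_i\lesssim nq^{-2\nu/d}$, and so $\lambda_q\lesssim nq^{-2\tau/d}$. Bounding $\sum_q\log(1+t\lambda_q)$ by an integral proves (a).

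(b) Let $\psi$ be a smooth positive definite function supported in the unit ball, with $\psi(0)=1$. The Fourier transform of $2^{-2j\nu}\psi(2^j\cdot)$ is $\lesssim(2^j+|\xi|)^{-2\tau}\lesssim p_\vartheta(\xi)$. Thus $C_\vartheta\succeq c2^{-2j\nu}\Psi$, where $\Psi_{ii'}=\psi\{2^j(S_i-S_{i'})\}$.

Put $z=n2^{-jd}$. We have $\operatorname{tr}\Psi=n$, and A1 gives $\|\Psi\|\lesssim z$ by bounding row sums. Partition $\mathcal S$ into $O(2^{jd})$ cubes within which the entries of $\Psi$ are at least $1/2$. Cauchy–Schwarz applied to the cube counts gives $\operatorname{tr}\Psi^2\ge c'nz$. Eigenvalues at most $c'z/2$ contribute at most $c'nz/2$ to this trace. Hence $\gtrsim n/z=2^{jd}$ eigenvalues of $\Psi$ exceed $c'z/2$. ∎

By interlacing, (b) holds for $Q^TC_\vartheta Q$ with $p$ fewer eigenvalues. So (3) diverges as $\omega^2\to\infty$, and a minimizer exists. If $\|Q^Ty\|\lesssim\sqrt n$, comparison with $\omega^2=0$ gives
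$$\log\det(I+\hat tQ^TC_{\hat\vartheta}Q)\lesssim n,\quad\text{and hence}\quad\hat\vartheta\in\Theta_n:=\{\vartheta\in\Theta:\omega^2\le e^{n^2}\}.\tag{S4}$$

**Lemma S2.** *Let $\epsilon$ have $O(n)$ independent centered coordinates with bounded sub-Gaussian norms. Let $W$ be a fixed polynomial in $P_\vartheta,R_\vartheta,P_{\vartheta'},R_{\vartheta'}$, formed from nonrandom $X$, and in nonrandom matrices of bounded norm. Let $v$ be nonrandom with $\|v\|\lesssim\sqrt n$. With probability $1-O(n^{-2})$, simultaneously for all $\vartheta,\vartheta'\in\Theta_n$,*
$$|v^TW\epsilon|\lesssim\sqrt{\log n}\,\|W^Tv\|+1,\qquad|\epsilon^TW\epsilon-E\epsilon^TW\epsilon|\lesssim\sqrt{\log n}\,\|W\|_F+\log n.$$
*In particular, $\epsilon^TW\epsilon\lesssim\operatorname{tr}W+\log n$ when $W\succeq0$.*

*Proof.* For fixed parameters, the sub-Gaussian tail bound and the Hanson–Wright inequality (Rudelson and Vershynin, 2013) bound the two deviations by multiples of $\sqrt x\|W^Tv\|$ and $\sqrt x\|W\|_F+x\|W\|$. Each bound fails with probability at most $2e^{-x}$. Take $x$ a large multiple of $\log n$, and apply them on a grid of mesh $n^{-6}$ in $(\log(1+\omega^2),\sigma^2,\phi,\nu)$. This grid has polynomial size.

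Between a parameter and its nearest grid point, $\log p_\vartheta(\xi)$ changes by $O(n^{-3})$ for $|\xi|\le e^{n^3}$. Higher frequencies contribute $O(ne^{n^2-2\nu_-n^3})$ to $\omega^2C_\vartheta$ in norm. The two matrices $\Sigma_\vartheta$ are therefore within a factor $1+n^{-2}$ of each other in the positive semidefinite order. So $W$ changes by $O(n^{-2})$ in norm. On the event $\|\epsilon\|^2\lesssim n$, this extends both bounds from the grid to $\Theta_n$. ∎

### S2. Proof of Lemma 1

(a) Hold $\hat\sigma,\hat\phi,\hat\nu$ fixed, and let $q(\cdot)$ be the quantity (S3) as a function of the variance ratio. For real $x$, the triangle and Cauchy–Schwarz inequalities give
$$\frac{\|\hat f+xf\|_{\hat\vartheta}^2}{\hat t+t}\le\frac{\|\hat f\|_{\hat\vartheta}^2}{\hat t}+\frac{x^2\|f\|_{\hat\vartheta}^2}{t}.$$
Using $\hat f+xf$ in (S3), we obtain
$$q(\hat t+t)\le q(\hat t)-2x\,r^Tf(S)+x^2\big\{\|f(S)\|^2+\|f\|_{\hat\vartheta}^2/t\big\}.$$
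Let $\lambda_i$ be the eigenvalues of $Q^TC_{\hat\vartheta}Q$. Since $\hat\vartheta$ minimizes (3),
$$\frac{q(\hat t)-q(\hat t+t)}{\hat\sigma^2}\le\sum_i\log\frac{1+(\hat t+t)\lambda_i}{1+\hat t\lambda_i}\le\log\det(I+tC_{\hat\vartheta}).$$
Combine the last two displays and optimize over $x$.

(b) Put $h_j=2^{-j}h$. Let $F_0$ contain the frequencies $|\xi|\le1/h$ of $F$. For each $j\ge1$ with $h_j\ge\eta$, let $F_j$ contain those with $1/h_{j-1}<|\xi|\le1/h_j$. Call the remainder $F_*$.

Apply (a) to $F_j$ with $t=h_j^{-2\hat\tau}/n$. The log determinant is $O(h_j^{-d})$ by Lemma S1(a). Both terms in braces are $O(n\|F_j\|_{L_2}^2)$, the first by (S1). Hence
$$|r^TF_j(S)|\lesssim\sqrt n\,h^{-d/2}2^{-j(s-d/2)}\|F\|_{s,h},$$
and these bounds are summable in $j$. For the remainder, (S1) gives
$$|r^TF_*(S)|\lesssim n(\eta/h)^s\|F\|_{s,h}.$$
This is of the required order because $(n\eta^d)^{1/2}(\eta/h)^{s-d/2}\to0$. ∎

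### S3. Accuracy of the REML fit

**Lemma S3.** *Assume A1. Let $y=Xb+v+\epsilon$, with $X$ and $v$ nonrandom, $\|v\|\lesssim\sqrt n$, and errors as in A2 with variance $\sigma_0^2$. Let $\log n\le D=o(n/\log^2n)$. Suppose some $\vartheta^*\in\Theta_n$ with nugget $\sigma_0^2$ satisfies*
$$v^TP_{\vartheta^*}v+\log\det(I+t^*C_{\vartheta^*})\lesssim D.$$
*Then with high probability $\hat\vartheta\in\Theta_n$, and*
$$n\hat t\lesssim D^{2\hat\tau/d},\quad\log\det(I+\hat tC_{\hat\vartheta})\lesssim D,\quad\|r-\epsilon\|^2\lesssim D,\quad\|\hat f\|_{\hat\vartheta}^2\lesssim\hat tD.$$

*Proof.* Membership in $\Theta_n$ follows from (S4). Subtract from (3) the quantity $\|Q^T\epsilon\|^2/\sigma_0^2+(n-p)\log\sigma_0^2$, which is free of $\vartheta$, and call the result $\mathcal L(\vartheta)$. Its mean is
$$\mathcal E(\vartheta)=v^TP_\vartheta v+\sum_i(x_i-1-\log x_i),$$
where $x_i\in(0,\sigma_+^2/\sigma_-^2]$ are the eigenvalues of $\sigma_0^2(Q^T\Sigma_\vartheta Q)^{-1}$. On this interval $(x-1)^2\lesssim x-1-\log x$. Therefore
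$$\|P_\vartheta v\|^2+\|\sigma_0^2P_\vartheta-QQ^T\|_F^2\lesssim\mathcal E(\vartheta).$$
Lemma S2 now gives $|\mathcal L-\mathcal E|\le\mathcal E/2+O(\log n)$ on $\Theta_n$. At $\vartheta^*$ every $x_i$ is at most one, so $\mathcal E(\vartheta^*)\lesssim D$. Since $\mathcal L(\hat\vartheta)\le\mathcal L(\vartheta^*)$, it follows that $\mathcal E(\hat\vartheta)\lesssim D$.

Choose $j\le J$ with $2^{jd}\asymp D$ and $2^{jd}/D$ sufficiently large. If $n\hat t$ exceeded a sufficiently large multiple of $2^{2j\hat\tau}$, Lemma S1(b) would give at least $c2^{jd}-p$ values $x_i\le1/2$. This contradicts $\mathcal E(\hat\vartheta)\lesssim D$, and the first bound follows. The second follows from Lemma S1(a).

Write $R=R_{\hat\vartheta}$. Then $v^TRv\lesssim D$, and
$$\operatorname{tr}(I-R)\le p+\log\det(I+\hat tC_{\hat\vartheta})\lesssim D.\tag{S5}$$
By Lemma S2, $\epsilon^T(I-R)\epsilon\lesssim D$. Finally,
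$$r-\epsilon=Rv-(I-R)\epsilon,\qquad\|\hat f\|_{\hat\vartheta}^2=\hat t\,(v+\epsilon)^T(R-R^2)(v+\epsilon).$$
Since $0\preceq R\preceq I$, these identities give the last two bounds. ∎

Inequality (S5) also holds if $R$ is formed from the intercept alone, at the same $\hat\vartheta$.

**Lemma S4.** *In the model of Lemma S3, let $v=f_0(S)$ with $f_0\in\mathcal H^\alpha(L)$ and $0<\alpha<\tau_+$. Put $h=n^{-1/(2\alpha+d)}$. Then Lemma S3 applies with $D=h^{-d}=nh^{2\alpha}$. On its event, for every constant $\mu$, the function $F=f_0-\hat f-\mu$ satisfies*
$$\|F\|_{L_2(\mathcal S)}\lesssim\Delta:=h^\alpha+\|F(S)\|/\sqrt n.$$
*If $d/2<s<\min(\alpha,\tau_-)$, then $F$ agrees on $\mathcal S$ with a function whose norm $\|\cdot\|_{s,h}$ is $O(\Delta)$.*

*Proof.* Take $\nu^*=\nu_+$ and $t^*=h^{-2\tau_+}/n$. Use $f_0^-$ in (S3). Then (S2) and Lemma S1(a) verify the hypothesis of Lemma S3, whose conclusion gives $\|\hat f\|_{H^{\hat\tau}}\lesssim h^{\alpha-\hat\tau}$. Splitting $\hat f$ at frequency $1/h$, we get
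$$\|\hat f^+\|_{\tau_-,h}\lesssim h^\alpha,\qquad\|\hat f^-\|_{H^k}\lesssim h^{\alpha-k}.$$

Let $G=f_0^--\hat f^--\mu$ and $z=\|G\|_{L_2(\mathcal S)}$. The $k$th derivatives of $G$ have $L_2$ norm $O(h^{\alpha-k})$. By (S1) and (S2), $\|G(S)\|\lesssim\sqrt n\,\Delta$.

The cube has an extension operator that is bounded on $L_2$ and on $H^k$ simultaneously (Stein, 1970, Chapter VI). On the cube, the $H^k$ norm is equivalent to the $L_2$ norm plus the $L_2$ norms of the $k$th derivatives. The extension $\bar G$ of $G|_{\mathcal S}$ therefore satisfies $\|\bar G\|_{k,h}\lesssim z+h^\alpha$.

On each cube of A1, compare $G$ with its values at the sites in that cube. The lower count in A1, together with (S1) applied to $\nabla\bar G$, gives
$$z\lesssim\|G(S)\|/\sqrt n+\eta\|\nabla\bar G\|_{k-1,\eta}\lesssim\Delta+(\eta/h)(z+h^\alpha).$$
Since $\eta/h\to0$, we have $z\lesssim\Delta$. Both claims follow because $F=\bar G+f_0^+-\hat f^+$ on $\mathcal S$. ∎

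For a fit on the intercept, taking $\mu=\tilde\mu$ gives $F(S)=r-\epsilon$, so $\Delta\lesssim h^\alpha$. This proves **Theorem 4(a)**.

### S4. Proofs of the inference results

In this section $h$ and $D$ are as in Lemma S4, $b=\tilde\beta-\beta_0$, $F=g_0-\hat g-\tilde\mu$, and $r$ is the residual of the response fit. The definitions give
$$U+F(S)=Ab+r,\qquad\hat V^TA(\hat\beta-\beta_0)=\hat V^T\{U+F(S)\}.\tag{S6}$$

**Proof of Theorem 1.** Put $a_n=1+\|A\|/\sqrt n$. By A3 and $\alpha>d/2$, we have $a_nD=o(\sqrt n)$. With high probability $\|r-U\|\lesssim\sqrt D$. By (S6), Lemma S4 then holds with $\Delta\lesssim h^\alpha+a_n\|b\|$. Applying Lemma 1(b) to each column of $\hat V$ yields
$$\|\hat V^TF(S)\|\lesssim D+\sqrt{nD}\,a_n\|b\|.$$

Multiply the first identity in (S6) by $\hat V^T$ and use A3:
$$n\|b\|\lesssim\|\hat V^TF(S)\|+\|\hat V\|\,\|r-U\|\lesssim\sqrt{nD}\,(1+a_n\|b\|).$$
Since $\sqrt{nD}\,a_n=o(n)$, this gives $\|b\|\lesssim\sqrt{D/n}=h^\alpha$. Hence $\|\hat V^TF(S)\|\lesssim a_nD$, which is the first claim.

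The matrix $\hat V$ is nonrandom, so A3 and the Lindeberg theorem give
$$(\hat V^T\hat V)^{-1/2}\hat V^TU\xrightarrow{D}N(0,\sigma_U^2I).$$
In particular $\hat\beta-\beta_0=O_P(n^{-1/2})$. By (S1), $\sup_{\mathcal S}|F|\lesssim a_nD/\sqrt n\to0$. Because $\hat U-U=F(S)-A(\hat\beta-\beta_0)$, we obtain $\max_i|\hat U_i-U_i|=o_P(1)$. Since $\sum_i\|\hat V_i\|^4=o(n^2)$, Chebyshev's inequality then gives
$$\sum_i\hat U_i^2\hat V_i\hat V_i^T=\sigma_U^2\hat V^T\hat V+o_P(n).$$
The studentized limit follows. ∎

**Proof of Proposition 1.** With high probability $\|\hat V\|\le\|A\|\lesssim\sqrt n$ and $\max_i|A_i|\lesssim\sqrt{\log n}$. Let $R$ be the fitted residual matrix, so that $\hat V=Rm_0(S)+RB\zeta$.

By (S4) and the arithmetic–geometric mean inequality, $\operatorname{tr}R^2\gtrsim n$. Lemma S2 then gives $\|RB\zeta\|^2\gtrsim n$ and $\max_i|(RB\zeta)_i|\lesssim\sqrt{\log n}$.

Split $m_0$ at frequency $n^{1/(2d)}$. Applying Lemma 1(b) to $m_0^-$ and (S2) to $m_0^+$ gives $\hat V^Tm_0(S)=o(n)$. By Lemma S2 again,
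$$\|Rm_0(S)\|^2\le m_0(S)^TRm_0(S)=\hat V^Tm_0(S)+O(\sqrt{n\log n})=o(n).$$
Thus $\hat V^TA\ge\|\hat V\|^2\gtrsim n$ and $\max_i|\hat V_i|=o(\sqrt n)$. ∎

**Proof of Theorem 2(a).** We may lower $\alpha$ and $\gamma$ below $\tau_+$ while keeping their maximum above $d/2$. Let $G_j$ be $m_{0j}$ minus its fitted intercept and surface, so that $\hat V_{\cdot j}=V_{\cdot j}+G_j(S)$. Lemma S4 gives $\|G_j(S)\|^2\lesssim D':=n^{d/(2\gamma+d)}=o(n)$. Hence $\hat V^T\hat V/n$ and $\hat V^TA/n$ converge in probability to $\Sigma_V$.

*Case $\alpha>d/2$.* A3 holds with probability tending to one, so the proof of Theorem 1 applies conditionally on $A$. The conditional variance of $G_j(S)^TU$ is $o_P(n)$. Thus $\hat V^TU=V^TU+o_P(\sqrt n)$, and both conclusions follow.

*Case $\gamma>d/2$.* Let $T=I-R_{\hat\vartheta}$, formed from the intercept alone at the parameters of the response fit. Minimizing (S3) with the coefficient of $A$ held at $\tilde\beta$ shows that
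$$r=(I-T)\{g_0(S)+U-Ab\}.\tag{S7}$$
Lemma S4, applied given $A$, yields $\|r-U\|\lesssim\sqrt D$ and $\operatorname{tr}T\lesssim D$. Lemma S2 gives $\|TU\|+\|TV\|\lesssim\sqrt D$. By (S7),
$$\|(I-T)g_0(S)\|\lesssim\sqrt D+\sqrt n\|b\|.$$

Apply the linear bound of Lemma S2 to $V^T(I-T)g_0(S)$, and apply it to $V^TTU$ conditionally on $V$. Since $D\log n=o(n)$ and $V^T(I-T)A=n\Sigma_V+o_P(n)$, equation (S7) gives
$$V^Tr=V^TU-\{n\Sigma_V+o_P(n)\}b+o_P(\sqrt n).\tag{S8}$$

We have $A^Tr=0$, so $V_{\cdot j}^Tr=-m_{0j}(S)^Tr$. This is $O_P(\sqrt n)$ by Lemma 1(b) at scale $1$. Therefore $b=O_P(n^{-1/2})$. Lemmas S4 and 1(b), at scale $n^{-1/(2\gamma+d)}$, give $|G_j(S)^Tr|\lesssim D'=o(\sqrt n)$. Combining (S6) and (S8),
$$\hat V^TA(\hat\beta-\beta_0)=\hat V^TAb+V^Tr+o_P(\sqrt n)=V^TU+o_P(\sqrt n).$$

For the variance estimate, (S1) gives $\sup_{\mathcal S}|G_j|=o_P(1)$. Also $\max_i\|\hat V_i\|^2=O_P(\log n)$ and $\|\hat U-U\|^2=O_P(D)$. Hence $\sum_i\|\hat U_i\hat V_i-U_iV_i\|^2=o_P(n)$, and the law of large numbers completes the proof. ∎

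**Proof of Theorem 4(b).** Each training sample satisfies A1 with probability tending to one. The product condition implies $\max(\alpha,\gamma)>d/2$, so the preceding proofs give $b=O_P(h^\alpha)$ on each training sample. By Lemma S4,
$$\|F\|_{L_2(\mathcal S)}=O_P(n^{-\alpha/(2\alpha+d)}),\qquad\|G_j\|_{L_2(\mathcal S)}=O_P(n^{-\gamma/(2\gamma+d)}).$$
The product of these rates is $o(n^{-1/2})$. By (S1), either $F$ or every $G_j$ also tends to zero uniformly on $\mathcal S$.

A held-out observation contributes $\{V_{ij}+G_j(S_i)\}\{U_i+F(S_i)\}$ to the estimating equation. Given the training sample, the two cross terms have mean zero and total variance $o_P(n)$. The terms $G_j(S_i)F(S_i)$ have total absolute mean $o_P(\sqrt n)$. Since $\hat V^TA/n\to\Sigma_V$, the expansion follows. Finally $\|FG_j\|_{L_2(\mathcal S)}=o_P(1)$, so $\sum_i\|\hat U_i\hat V_i-U_iV_i\|^2=o_P(n)$ and the variance estimate is consistent. ∎

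### S5. Proofs of the lower bounds

We use bumps with random signs, as in Robins et al. (2009), at an amplitude too small for REML to fit.

Let $\psi$ be smooth, take values in $[0,1]$, be supported in $(0,1)^d$, and equal one on $[1/4,3/4]^d$. For a dyadic $h$, let $s_1,\dots,s_N$ be the lower corners of the $N=h^{-d}$ cubes of side $h$. Define
$$f=\sum_{q=1}^N\zeta_q\,\psi\{(\cdot-s_q)/h\},\qquad u=\sqrt{N/n}\,f(S),$$
where the $\zeta_q$ are independent fair signs, independent of the errors. For each fixed $s>0$, a sufficiently small multiple of $h^sf$ lies in $\mathcal H^s(L)$.

In every use below, $N\asymp n^\kappa$ for some $0<\kappa<1$. By A1, $\|u\|^2\asymp N$ and $u=\Phi\zeta$ with $\|\Phi\|\lesssim1$. It suffices to prove each claim with random signs, because some fixed sequence of signs then does at least as well.

Let $R=I-T$ and $R'=I-T'$ be the intercept-only residual matrices at the parameters of the treatment fit and the response fit. We use three facts, each holding with high probability.

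1. Suppose a fitted vector has trend $v$ with $\|v\|^2\lesssim a^2N$ for a constant $a>0$. Lemma S3 with $t^*=0$, and (S5), bound the trace of the corresponding $T$ or $T'$ by $O(a^2N)$. The implied constant does not depend on $a$.
2. For $x\in\{u,V,U\}$, Lemma S2 gives
$$x^TTx\lesssim\operatorname{tr}T+\log n,\qquad x^TT'x+x^TRT'Rx\lesssim\operatorname{tr}T'+\log n.$$
3. Let $x,x'\in\{u,V,U\}$ be distinct, and let $W$ be $T$, $T'$ or $TT'$. If the traces involved are $O(N)$, Lemma S2 gives $x^TWx'=O(\sqrt{N\log n})=o(\sqrt n)$. The same bound holds for $u^TV$ and $u^TU$.

**Proof of Theorem 3(a).** Take $h\asymp n^{-1/(2\alpha+d)}$, $g_0=\varepsilon h^\alpha f$ and $m_0=\varepsilon h^\gamma f$, with $\varepsilon$ a small constant. Then $\|g_0(S)\|^2\lesssim\varepsilon^2N$. Fact 1, applied given $(\zeta,V)$, and Fact 2 give $u^TT'u\lesssim\varepsilon^2N$. So $u^TR'u\gtrsim N$ for small $\varepsilon$.

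By (S7) and $A^Tr=0$,
$$(A^TR'A)\,b=A^TR'\{g_0(S)+U\}=V^TU+\varepsilon^2nh^{\alpha+\gamma}\,\frac{u^TR'u}{N}+o_P(\sqrt n).\tag{S9}$$
The remainder is controlled by Fact 3. In particular, $m_0(S)^TR'U=O(h^\gamma\sqrt{n\log n})$. By Fact 2, $A^TR'A=n\Sigma_V+o_P(n)$. When $\gamma<d/2$, the middle term of (S9) dominates $\sqrt n$, and therefore $b\gtrsim h^{\alpha+\gamma}$. ∎

**Proof of Theorem 2(b).** Use the same trends with $h\asymp n^{-1/\{2\min(\alpha,\gamma)+d\}}$. Both now have squared norm $O(\varepsilon^2N)$ at the sites. Hence $u^TTu+u^TT'u\lesssim\varepsilon^2N$, and $u^TRR'u\gtrsim N$ for small $\varepsilon$.

Since $\max(\alpha,\gamma)\le d/2$, we have $h^{\alpha+\gamma}\gtrsim n^{-1/2}$. Equation (S9) still holds, and it gives $b=O_P(h^{\alpha+\gamma})$. By (S6) and (S7),
$$(A^TRA)(\hat\beta-\beta_0)=A^TRR'\{g_0(S)+U\}+(A^TRT'A)\,b.$$
By Fact 3, the first term on the right equals
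$$V^TU+\varepsilon^2nh^{\alpha+\gamma}\,\frac{u^TRR'u}{N}+o_P(\sqrt n).$$
Fact 2 and Cauchy–Schwarz give $A^TRT'A=O_P(N)=o_P(n)$ and $A^TRA=n\Sigma_V+o_P(n)$. Dividing by $A^TRA$ proves the claim. ∎

**Proof of Theorem 3(b).** Take $g_0=0$, $m_0=a\sqrt{N/n}\,f$ and $\beta_0=\varepsilon/a$. We choose $a\ge1$ large first, and then $\varepsilon$ small. Let $N$ be the largest dyadic choice for which $a\sqrt{N/n}\le c_1h^\gamma$, where $c_1$ is small enough to ensure $m_0\in\mathcal H^\gamma(L)$. Then $N\asymp n^{d/(2\gamma+d)}$, which is of larger order than $\sqrt n$. Facts 1 and 2 give $\operatorname{tr}T\lesssim a^2N$ and $\|TA\|^2\lesssim a^2N$.

We first show that $\operatorname{tr}T\gtrsim N$. We have $\|f\|_\vartheta\lesssim h^{-\tau}$. Lemma 1(a) with $t=h^{-2\hat\tau}/n$ therefore gives $|\hat V^Tu|\lesssim N$, with a constant free of $a$. On the other hand, $\hat V^Tu=a\,u^TRu+o(N)$ by Fact 3. For large $a$ this forces $u^TTu\gtrsim N$, and Fact 2 gives $\operatorname{tr}T\gtrsim N$.

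In particular $\hat\omega^2>0$ in the treatment fit. Setting the derivative of (3) in $\omega^2$ to zero yields
$$\hat V^TTA=A^T(R-R^2)A=\hat\sigma^2(\operatorname{tr}T-1)\gtrsim N.\tag{S10}$$

Next consider the response fits. For gSEM, given $\zeta$, the trend is $\varepsilon u$ and the errors are $\beta_0V+U$. Their variance lies in the nugget interval when $\varepsilon$ is small. For Spatial+, given $(\zeta,V)$, write $Y=\beta_0\hat V+\beta_0TA+U$, so that the trend is $\beta_0TA$. In both cases Fact 1 gives $\operatorname{tr}T'\lesssim\varepsilon^2N$. Facts 2 and 3 then give
$$|\hat V^TT'A|+|\hat V^TT'TA|\lesssim a^2\varepsilon N,\qquad\hat V^TR'U=O_P(\sqrt n).$$

The two estimators satisfy
$$\|\hat V\|^2(\hat\beta_{\rm gSEM}-\beta_0)=\beta_0(\hat V^TTA-\hat V^TT'A)+\hat V^TR'U,$$
$$(\hat V^TR'\hat V)(\hat\beta_{\rm Spatial+}-\beta_0)=\beta_0(\hat V^TTA-\hat V^TT'TA)+\hat V^TR'U.$$
Choose $\varepsilon$ small relative to $a^{-2}$. By (S10), both right sides are then $\gtrsim\beta_0N$ with probability tending to one. Both multipliers on the left are positive and $O_P(n)$. The errors are therefore at least a constant times $N/n\asymp n^{-2\gamma/(2\gamma+d)}$. ∎
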